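\documentclass[12pt]{article}
\usepackage[margin=1.0in]{geometry}
\usepackage{amssymb, amsmath, amsthm}

\newcommand{\R}{\mathbb{R}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\D}{\mathcal{D}_{con}}
\newcommand{\VG}{\mathcal{V}^{\mathcal{G}}}
\newcommand{\Vb}{\bar{\mathcal{V}}^{\mathcal{G}}}
\newcommand{\Vbb}{\bar{\bar{\mathcal{V}}}^{\mathcal{G}}}
\newcommand{\RG}{\mathcal{R}^{\mathcal{G}}}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\diag}{diag}

\begin{document}

\title{Guaranteed Reachability with Unknown Dynamics:\\ A Proof by One Linear Equation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Some velocities of a control system can be certified even when its dynamics are largely unknown. Shafa and Ornik studied control-affine systems with inputs in the unit ball, whose drift and control vector fields stay in the image of the initial input matrix. From the dynamics at the initial state and Lipschitz bounds, they derived two sets of velocities that are guaranteed to be available near that state. Their proof relies on perturbation theorems for singular values and pseudoinverses. We give a proof, under the same assumptions, that uses one square linear equation and the triangle inequality. It treats all dimensions and nonzero ranks together, and it certifies an ellipsoid that contains both of their sets. The corresponding underapproximations of the reachable set follow, with an explicit formula for the input.
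\end{abstract}

\section{Introduction}

A vehicle that has just been damaged must choose a goal before a new model of its dynamics is available. It should choose a state that is reachable under every model that fits the remaining knowledge. These states form the \textit{guaranteed reachable set (GRS)}, introduced by Ornik \cite{Ornik}. Shafa and Ornik \cite{SO} underapproximate the GRS through the \textit{guaranteed velocity set (GVS)}, which consists of the velocities common to all such models at a given state. Their main result places two explicit sets inside the GVS: a ball \cite[Theorem 1]{SO} and a set whose radius depends on the direction \cite[Theorem 2]{SO}. They assume that the dynamics $\dot x=f(x)+G(x)u$, $\|u\|\leq 1$, take values in the image of $G(0)\neq 0$, and that $(L_f+L_G)\|x\|\leq\|G(0)^\dagger\|^{-1}$, where $L_f,L_G>0$ are Lipschitz bounds.

The contribution of this paper is a short, elementary proof of that result. Under the same assumptions, we show that the GVS contains the ellipsoid
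\begin{equation}\label{eq:intro}
f(0)+\bigl(1-(L_f+L_G)\|G(0)^\dagger\|\|x\|\bigr)\,G(0)\,\mathbb{B}^m(0;1),
\end{equation}
and that this ellipsoid contains both sets. We also recover the statements on reachable sets \cite[Theorems 3 and 4]{SO}, with two misprints corrected as explained in Remark 1.

The ball was first obtained in \cite{Ornik}, for invertible $G(0)$, from the Eckart--Young--Mirsky theorem and Weyl's inequality. The proof in \cite{SO} uses these two results to show that the image of the unknown matrix $G(x)$ is constant near $0$ and to bound $\|G(x)^\dagger\|$. A compactness argument extends the ball to the boundary of the domain. The direction-dependent set further requires a perturbation theorem for pseudoinverses \cite[Theorem 3.3]{Stewart}, whose constant takes three values according to rank and dimensions. We know of no other proof for that set. Later work carries the ball to manifolds \cite{Manifolds} and applies these underapproximations to control synthesis \cite{Meng}. Ellipsoids for fully actuated systems are the subject of \cite{Ellipsoid}; we have not had access to that paper, and claim no priority for \eqref{eq:intro} in its setting. In work on linear systems, Serry and Liu \cite[Lemma 6]{SerryLiu} shrink the image of a ball under one matrix to fit it inside the image under a nearby matrix. Together with Weyl's inequality, their lemma gives \eqref{eq:intro} for full row rank and $L_f=0$.

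Our approach is to apply the pseudoinverse only to the \textit{known} matrix $G(0)$, and to let the input cancel the model error that it generates. The unknown matrix then enters only through the bound $\|G(x)-G(0)\|\leq L_G\|x\|$, and none of the tools above is needed. The device is classical. Solving a perturbed equation through the unperturbed operator is the idea behind Graves's mapping theorem \cite{Graves}, and our estimate is the standard one for $(I+M)^{-1}$ with $\|M\|<1$ \cite[Section 2.3]{GVL}. We give the argument in full and invoke neither result.

Section 2 fixes the setting. Section 3 contains the entire proof of the main result. Section 4 passes from velocities to reachable sets, and Section 5 compares the velocity sets on an example.

\subsection{Notation}

We write $\|\cdot\|$ for the Euclidean norm and the induced matrix norm, and $\|\cdot\|_1$ for the 1-norm. The closed ball in $\R^n$ with center $c$ and radius $\rho$ is $\mathbb{B}^n(c;\rho)$, and $e_i$ is the $i$-th coordinate vector. A matrix $M$ has image $\im(M)$ and Moore--Penrose pseudoinverse $M^\dagger$. The defining identity $MM^\dagger M=M$ says that $MM^\dagger y=y$ for every $y\in\im(M)$.

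\section{Problem Statement}

We work in the setting of \cite{SO}. The system is
\begin{equation}\label{eq:system}
\dot x=f(x)+G(x)u,\qquad x(0)=0,\qquad u\in\U=\mathbb{B}^m(0;1),
\end{equation}
where $f:\R^n\to\R^n$ and $G:\R^n\to\R^{n\times m}$ have Lipschitz bounds $L_f>0$ and $L_G>0$. Inputs are measurable. Trajectories are absolutely continuous and satisfy their equations almost everywhere.

\subsection{Assumptions}

\textit{Assumption 1}: There are factorizations $f(x)=Rr(x)$ and $G(x)=RH(x)$ with a constant $R\in\R^{n\times m}$, with $r(x)\in\R^m$ and $H(x)\in\R^{m\times m}$, and with $H(0)$ invertible.

\medskip
\noindent\textit{Assumption 2}: The available data are $L_f$, $L_G$, $f(0)$, and $G(0)\neq 0$.

\medskip
We abbreviate
\begin{equation*}
a=f(0),\qquad A=G(0),\qquad \sigma=\|A^\dagger\|^{-1},\qquad g(s)=\sigma-(L_f+L_G)s,
\end{equation*}
and set $\Omega=\{x\in\R^n \mid g(\|x\|)\geq 0\}$. Since $L_f>0$, every $x\in\Omega$ satisfies $L_G\|x\|<\sigma$.

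Let $\D$ be the set of pairs $(\hat f,\hat G)$ that have the Lipschitz bounds $L_f$ and $L_G$, factor as in Assumption 1, and satisfy $\hat f(0)=a$ and $\hat G(0)=A$. In any such factorization $R=AH(0)^{-1}$. Hence $\hat f(x)$ and the columns of $\hat G(x)$ always lie in $\im(R)=\im(A)$. This is our only use of Assumption 1.

\subsection{Guaranteed Sets}

For $T\geq 0$, let $\mathcal{R}^{\hat f,\hat G}(T,0)$ be the set of states that \eqref{eq:system}, with dynamics $(\hat f,\hat G)$, can reach at some time in $[0,T]$. The GVS and the GRS are
\begin{equation*}
\VG_x=\bigcap_{(\hat f,\hat G)\in\D}\bigl(\hat f(x)+\hat G(x)\U\bigr),
\qquad
\RG(T,0)=\bigcap_{(\hat f,\hat G)\in\D}\mathcal{R}^{\hat f,\hat G}(T,0).
\end{equation*}

\noindent\textit{Problem 1}: Find explicit subsets of the GVS and the GRS from the data in Assumption 2.

\section{Guaranteed Velocities}

We first certify an ellipsoid of velocities, and then check that it contains the two sets of \cite{SO}.

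\subsection{Ellipsoid Underapproximation}

\textit{Theorem 1}: Let Assumptions 1 and 2 hold, and let $x\in\Omega$. Define
\begin{equation}\label{eq:E}
\E_x=\{a+v \mid v\in\im(A),\ \sigma\|A^\dagger v\|\leq g(\|x\|)\}.
\end{equation}
Then $\E_x\subseteq\VG_x$.

\begin{proof}
Take $a+v\in\E_x$ and $(\hat f,\hat G)\in\D$. Put $b=\hat f(x)-a$ and $B=\hat G(x)-A$, so that $\|b\|\leq L_f\|x\|$ and $\|B\|\leq L_G\|x\|$. Since $\|A^\dagger B\|\leq L_G\|x\|/\sigma<1$, the square matrix $I+A^\dagger B$ has trivial kernel and is invertible. Thus the linear equation
\begin{equation}\label{eq:key}
u=A^\dagger(v-b-Bu)
\end{equation}
has a solution $u\in\R^m$. The vector in parentheses lies in $\im(A)$, so multiplying \eqref{eq:key} by $A$ gives $Au=v-b-Bu$, that is, $\hat f(x)+\hat G(x)u=a+v$. Taking norms in \eqref{eq:key} gives
\begin{equation*}
\sigma\|u\|\leq g(\|x\|)+L_f\|x\|+L_G\|x\|\|u\|,
\end{equation*}
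that is, $(\sigma-L_G\|x\|)\|u\|\leq\sigma-L_G\|x\|$. Hence $u\in\U$.
\end{proof}

The set $\E_x$ is the ellipsoid \eqref{eq:intro}, because $v=A(A^\dagger v)$ for $v\in\im(A)$, while $\|A^\dagger Aw\|\leq\|w\|$ for all $w\in\R^m$.

\subsection{Ball and Direction-Dependent Underapproximations}

The next statement comprises Theorem 1, Corollary 1, and Theorem 2 of \cite{SO}. There, $\mu$ equals $1$, $\sqrt2$, or $(1+\sqrt5)/2$, according to whether $A$ is invertible, nonsquare of full rank, or rank deficient. We allow any $\mu\geq 1$ in every case.

\medskip
\noindent\textit{Theorem 2}: Let Assumptions 1 and 2 hold, let $x\in\Omega$, and let $\mu\geq 1$. Define
\begin{align*}
\Vb_x&=\mathbb{B}^n(a;g(\|x\|))\cap\im(A),\\
\Vbb_x&=\{a+kd \mid d\in\im(A),\ \|d\|=1,\ 0\leq k\leq K_x(d)\},
\end{align*}
where
\begin{equation*}
K_x(d)=\frac{g(\|x\|)}{\|A^\dagger d\|(\sigma-L_G\|x\|)+\mu\|A^\dagger\|L_G\|x\|}.
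\end{equation*}
Then $\Vb_x\cup\Vbb_x\subseteq\E_x\subseteq\VG_x$.

\begin{proof}
If $a+v\in\Vb_x$, then $v\in\im(A)$ because $a\in\im(A)$, and $\sigma\|A^\dagger v\|\leq\|v\|\leq g(\|x\|)$. Now let $a+kd\in\Vbb_x$. Since $\mu\|A^\dagger\|\geq\|A^\dagger d\|$, the denominator of $K_x(d)$ is at least $\sigma\|A^\dagger d\|$, which is positive as $AA^\dagger d=d$. Therefore $\sigma\|A^\dagger(kd)\|\leq g(\|x\|)$. Both sets thus lie in $\E_x$, and Theorem 1 applies.
\end{proof}

This completes the proof of the main result. The comparison of $\mu\|A^\dagger\|$ with $\|A^\dagger d\|$ also appears in \cite{SO}, where it serves to check the sign of the denominator.

\section{Reachable Set}

We now turn guaranteed velocities into guaranteed trajectories. All systems in this section start at $0$ and are posed on $\Omega$: their reachable sets consist of the states reached by time $T$ without leaving $\Omega$.

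\subsection{Underapproximated Control System -- Ellipsoid}

\textit{Theorem 3}: Let Assumptions 1 and 2 hold, and let $0\leq\tau\leq T$. Let $\phi:[0,\tau]\to\Omega$ solve $\dot x\in\E_x$ with $\phi(0)=0$. Then $\phi$ is a trajectory of every system in $\D$. In particular, $\phi(\tau)\in\RG(T,0)$.

\begin{proof}
Fix $(\hat f,\hat G)\in\D$. For $x=\phi(t)$ and $v=\dot\phi(t)-a$, the solution of \eqref{eq:key} is
\begin{equation}\label{eq:input}
u(t)=\bigl[I+A^\dagger(\hat G(\phi(t))-A)\bigr]^{-1}A^\dagger\bigl(\dot\phi(t)-\hat f(\phi(t))\bigr).
\end{equation}
This function is measurable, since $\dot\phi$ is measurable and all other terms are continuous. By the proof of Theorem 1, $u(t)\in\U$ and $\dot\phi(t)=\hat f(\phi(t))+\hat G(\phi(t))u(t)$ for almost every $t$. We set $u(t)=0$ at the remaining times.
\end{proof}

In particular, the GRS contains the reachable set of the known system
\begin{equation}\label{eq:proxy}
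\dot x=a+\sigma^{-1}g(\|x\|)Aw,\qquad w\in\U.
\end{equation}
The input \eqref{eq:input} depends on $(\hat f,\hat G)$, as the definition of the GRS permits.

\subsection{Underapproximated Control Systems -- Ball and Polygon}

Let $\ell$ be the rank of $A$, and let $U=[\eta_1,\dots,\eta_n]$ be an orthogonal matrix of left singular vectors of $A$, with $\eta_1,\dots,\eta_\ell$ spanning $\im(A)$. Fix $\mu\geq1$. For $x\in\Omega$, put $\lambda_i(x)=\max\{K_x(\eta_i),g(\|x\|)\}$ if $i\leq\ell$ and $\lambda_i(x)=0$ otherwise, and let $\Lambda(x)=\diag(\lambda_i(x))$. The points $a\pm\lambda_i(x)\eta_i$, $i\leq\ell$, are the farthest points of $\Vb_x\cup\Vbb_x$ on the rays from $a$ with directions $\pm\eta_i$. Their convex hull $P_x$ is the polygon of \cite{SO}. The two control systems of that paper are
\begin{align}
\dot x&=a+g(\|x\|)w, & w&\in\mathbb{B}^n(0;1)\cap\im(A),\label{eq:ball}\\
\dot x&=a+U\Lambda(x)w, & w&\in Q=\{w\in\R^n \mid \|w\|_1\leq 1\}.\label{eq:polygon}
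\end{align}
The following statement comprises Theorems 3 and 4 of \cite{SO}.

\medskip
\noindent\textit{Theorem 4}: Under Assumptions 1 and 2, the reachable sets of \eqref{eq:ball} and \eqref{eq:polygon} on $\Omega$ are contained in $\RG(T,0)$. The reachable set of \eqref{eq:polygon} equals that of $\dot x\in P_x$.

\begin{proof}
The velocity set of \eqref{eq:ball} is $\Vb_x$. Since $Q$ is the convex hull of the vectors $\pm e_i$, the velocity set of \eqref{eq:polygon} is $P_x$. Both lie in the convex set $\E_x$ by Theorem 2, so Theorem 3 gives the first claim. Every trajectory of \eqref{eq:polygon} solves $\dot x\in P_x$. Conversely, a solution $\phi$ of that inclusion is generated by the measurable input $w=\Lambda(\phi)^\dagger U^T(\dot\phi-a)$. This input lies in $Q$ almost everywhere, because $\Lambda^\dagger\Lambda$ only sets some coordinates to zero.
\end{proof}

\noindent\textit{Remark 1}: Systems \eqref{eq:ball} and \eqref{eq:polygon} are the ones treated in the proofs of \cite{SO}. Their printed descriptions in the August 2021 version contain two misprints.

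First, the radius of the domain appears with $\|A^\dagger\|$ in place of $\|A^\dagger\|^{-1}$. For $n=m=1$, $a=A=1/2$, and $L_f=L_G=1$, this would let \eqref{eq:polygon} drift to $x=1/2$, which the consistent system $\dot x=(1/2-x)(1+u)$ never reaches.

Second, the inputs are restricted to $\im(A^T)\subseteq\R^m$, although they are vectors in $\R^n$. For $a=0$ and $A=e_1e_2^T\in\R^{2\times 2}$, this would move \eqref{eq:ball} along $e_2$, while every consistent system stays on the $e_1$-axis. In \eqref{eq:polygon}, omitting the restriction only enlarges the input set.

\section{Numerical Example}

Take $a=0$, $L_f=L_G=1$, and $\|x\|=1$. We consider $A=\diag(10,4)$ and the rank-deficient matrix $A=\diag(10,4,0)$. In both cases $\sigma=4$ and $g(\|x\|)=2$. The table lists the largest speed that each set certifies along $e_1$ and $e_2$, with $\mu$ chosen as in \cite{SO}.

\begin{center}
\renewcommand{\arraystretch}{1.3}
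\begin{tabular}{lcc}
\hline
Set & $e_1$ & $e_2$\\
\hline
$\Vb_x$, both cases & $2$ & $2$\\
$\Vbb_x$, invertible case & $\approx 3.64$ & $2$\\
$\Vbb_x$, rank-deficient case & $\approx 2.84$ & $\approx 1.73$\\
$\E_x$, both cases & $5$ & $2$\\
\hline
\end{tabular}
\end{center}

In the rank-deficient case neither $\Vb_x$ nor $\Vbb_x$ contains the other, and $\E_x$ is strictly larger than their union. In the invertible case, the pair $\hat f(y)=-\|y\|e_2$, $\hat G(y)=\diag(10,4-\|y\|)$, modeled on \cite[Proposition 2]{Ornik}, belongs to $\D$. None of its velocities at $x$ has second coordinate above $2$, so no dilation of $\E_x$ by a factor greater than $1$ remains in the GVS.

\section{Conclusion and Future Work}

The velocity guarantees of \cite{SO} follow from the single equation \eqref{eq:key}. Multiplying it by $G(0)$ shows that its solution produces the desired velocity, and taking norms shows that the solution is admissible. The constant $\mu$ can always be taken to be $1$, and the velocity sets of system \eqref{eq:proxy} contain those of both the ball and the polygon systems. The argument still requires the model error to lie in $\im(G(0))$. It does not address systems without this property, or whether the inclusion $\dot x\in\VG_x$ reaches the entire GRS, a question raised in \cite{Ornik,SO}.

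\end{document}
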